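\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{note}[theorem]{Note}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\q}{\mathtt{q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\leqct}{\leq_{\mathrm{ct}}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Oft}[2]{\mathrel{\mathrm{OftLess}^{#1}_{#2}}}
\newcommand{\GG}[2]{\mathrel{\gg^{#1}_{#2}}}
\newcommand{\point}[1]{\par\medskip\noindent\textbf{#1.}\ }
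\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\begin{document}

\title{A short proof, with a correction,\\
of the strong $Min/Max$ hierarchy theorem\\
for Kolmogorov complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}\noindent
We give a short proof of a corrected form of Ferbus-Zanda and
Grigorieff's strong hierarchy theorem for $K,\Kmax,\Kmin$ and their
versions with jump oracles. The chain through $\Kmax$ is obtained in
full, even without the monotonicity hypothesis on the comparison
function $\phi$.

\noindent
The assertions that $\Kmin$ is often much less than $K$ and $\Kmax$
are false as printed. Relative to any oracle, we prove them on infinite
r.e.\ sets and on infinite co-r.e.\ sets of recursively bounded growth,
for all total monotone $\phi\in\Min_{PR}$ such that $\phi-K$ is
unbounded above. This covers every unbounded monotone recursive $\phi$.
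The growth restriction cannot be dropped, and the condition on $\phi$
is exact up to an additive constant.
\end{abstract}

\section{Introduction}

\subsection{Comparing complexities inside infinite sets}

\begin{notation}
For total $f,g:\N\to\N$, we write $f\leqct g$ if $f-g$ is bounded
above. \emph{Monotone} means nondecreasing, and $\log x$ stands for
$\lfloor\log_2\max(1,x)\rfloor$. The letters $\p,\q$ denote binary
words, and $K$ is plain Kolmogorov complexity.
\end{notation}

By a theorem of Barzdins (cf.\ Zvonkin \& Levin, 1970 \cite{ZL},
p.92), every infinite r.e.\ set contains points where $K$ falls below
any prescribed recursive function tending to $+\infty$. One can compare
two complexities $f,g$ in the same spirit. Given a slowly growing
function $\phi$ and an infinite set $X$, one asks for an infinite set
$$Y\subseteq X\cap\{x:f(x)<\phi(g(x))\}$$
which is syntactically simple and whose code is computable from codes
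of $\phi$ and $X$. This is the relation $\mathrm{OftLess}$ of
Ferbus-Zanda \& Grigorieff, 2008 \cite{FG}. Its conjunction with
$\leqct$ is written $\ll$.

\subsection{The hierarchy theorem and its correction}
\label{ss:correction}

The complexities $\Kmax$ and $\Kmin$ arise when an integer is described
as the largest, or the least, element of an r.e.\ set. Ferbus-Zanda \&
Grigorieff, 2006 \cite{FGposets}, showed that they are $\leqct$
incomparable and lie strictly between $K^{\emptyset'}$ and $K$. For
related work on prefix complexity and infinite computations, cf.\
Becher, Figueira, Nies \& Picchi, 2005 \cite{BFNP}.

The main theorem of \cite{FG}, Thm.8.14, strengthens these comparisons.
Its Points 1 and 2 are chains
$$\log\gg K\gg\Kmax\gg K^{\emptyset'}\gg\cdots,\qquad
\log\gg K\gg\Kmin\gg K^{\emptyset'}\gg\cdots$$
Point 3 provides one additive constant for all the links, and Point 4
says that each of $\Kmax,\Kmin$ is often much less than the other.

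\medskip
\emph{That theorem is not true exactly as printed.} Two changes are
needed in the assertions where $\Kmin$ is the smaller function. We
describe them for the first level of the hierarchy.
\begin{enumerate}
\item[i.] The printed statement allows every total, monotone, unbounded
$\phi$ in $\Min_{PR}$, the class of functions recursively approximable
from above. For some such $\phi$, the sets
$\{x:\Kmin(x)<\phi(K(x))\}$ and $\{x:\Kmin(x)<\phi(\Kmax(x))\}$ are
empty (Cor.\ref{c:false}). We add the hypothesis $\phi\not\leqct K$.
This keeps exactly those $\phi$ for which the conclusion holds whatever
optimal machine defines $\Kmin$ (Remark \ref{r:exact}). In particular,
it keeps all the recursive ones.
\item[ii.] For the link $K\gg\Kmin$, a $\Pi^0_1$ set $X$ is required
here to have recursively bounded growth. This is also the hypothesis in
Lemma 8.8 and in Point 4 of Thm.8.14 of \cite{FG}. Point 2 is printed
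with a $\emptyset'$-recursive bound, presumably by a slip, and fails
under that reading (Prop.\ref{p:growth}).
\end{enumerate}
With these changes, and a misprinted index repaired
(Note \ref{n:index}), we prove all four points
(Thm.\ref{t:hierarchy}). The proof gives slightly more. For $\Kmax$,
the function $\phi$ need not be monotone. For $\Kmin$, no code of the
growth bound is needed to compute the code of $Y$.

\subsection{Taking all the witnesses}

The only earlier argument we know for the strong theorem is that of
\cite{FG}. It builds $Y$ from selected witnesses, using four
stage-by-stage approximations, two for $\Kmax$ and two for $\Kmin$.
Their indices are then traced through a universal machine, so as to
compute a threshold beyond which the witnesses are correct.

We avoid these constructions by the following observation.

\medskip\noindent
\emph{If a total function $h\leq\log$ is recursively approximable from
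above, then the entire set $\{x:\Kmax(x)<h(x)\}$ is already of the
required syntactical form, and so is $\{x:\Kmin(x)<h(x)\}$.}

\medskip\noindent
Indeed, membership says that some program for $x$ is shorter than
$h(x)$, and there is no need to express that this program is a shortest
one. So we let $Y$ be the intersection of this set with $X$, and read
its code off its definition. What remains is to show that $Y$ is
infinite, and this needs no uniformity. Constants may depend
arbitrarily on $X$ and $\phi$, the $\Sigma^0_1$ case reduces to the
$\Pi^0_1$ case, and the approximations are replaced by two identities.
A single choice of $h$ serves for all four comparisons among
$K,\Kmax,\Kmin$.

Several ingredients are borrowed. Lemma \ref{l:K} is Barzdins' theorem
with its usual proof. That constructivity is automatic for an
\emph{r.e.}\ set of witnesses is noticed in \cite{FG}, \S3.1. The least
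and largest points chosen in Lemma \ref{l:select} correspond to the
limits of the approximations in Lemmas 8.6 and 8.8 of \cite{FG}.
Inequality (\ref{e:meet}) is a weak form of one in \cite{FGposets},
Thm.4.1, and the idea of using it to compare $\Kmax$ with $\Kmin$ is
that of \cite{FG}, Lemma 8.10. We prove these ingredients below. Only
textbook recursion theory is assumed.

\medskip
In \S\ref{s:defs} we give the definitions and the elementary
inequalities. The core of the proof is \S\ref{s:core}. In
\S\ref{s:limits} we give the counterexamples, on which the proof does
not depend. The hierarchy theorem is stated and deduced in
\S\ref{s:hierarchy}.

\section{The $\mathrm{OftLess}$ relations and the $Min/Max$
complexities}\label{s:defs}

\subsection{Classes of sets and functions}

We use two classical results of Post (cf.\ Odifreddi \cite{O}). The
$\Sigma^0_n$ sets are the sets r.e.\ in $\emptyset^{(n-1)}$. Every
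infinite $A$-r.e.\ set has an infinite $A$-recursive subset.

\begin{definition}
Let $A\subseteq\N$.
\point{1} $PR^A$ is the class of partial $A$-recursive functions.
$\Min_{PR^A}$ is the class of functions
$\phi(z)=\min\{\varphi(z,t):\varphi(z,t)\text{ is defined}\}$, where
$\varphi\in PR^A$. Thus the relation $\phi(z)\leq k$ is
$\Sigma^{0,A}_1$.
\point{2} $\widetilde{\Pi}^{0,A}_1$ is the class of infinite
$\Pi^{0,A}_1$ sets $X$ of \emph{$A$-recursively bounded growth}: for
some total $A$-recursive $\psi$ and all $j$, the $(j+1)$-th element of
$X$ is at most $\psi(j)$.
\point{3} $B^A$ is the class of sets
$\{x:\exists\p\,(|\p|\leq\mu(x)\wedge R(\p,x))\}$, where $\mu$ is
total, monotone and $A$-recursive, and $R$ is the conjunction of a
$\Sigma^{0,A}_1$ and a $\Pi^{0,A}_1$ relation.
\par\medskip\noindent
For $A=\emptyset^{(n-1)}$, the last two classes are written
$\widetilde{\Pi}^0_n$ and $B_n$.
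\end{definition}

Sets and functions are coded by the indices of the oracle machines in
their definitions. A code for a member of a union of two classes also
says which class is meant. A set in $\widetilde{\Pi}^{0,A}_1$ is given
by its $\Pi^{0,A}_1$ code alone. All our sets in $B^A$ will have
$\mu=\log$.

\begin{note}\label{n:index}
We have $B_n\subseteq\Delta^0_{n+1}$, in agreement with \cite{FG},
\S1.3. The ``$\Delta^0_n$'' in the statement of Thm.8.14 there is a
misprint: an infinite $\Pi^0_n$ set need not have any infinite
$\Delta^0_n$ subset.
\end{note}

\subsection{The relations $\mathrm{OftLess}$ and $\gg$}

\begin{definition}[Ferbus-Zanda \& Grigorieff \cite{FG}]
Let $\cC,\cD$ be classes of sets, $\cF$ a class of functions, and
$f,g:\N\to\N$ total functions.
\point{1} $f\Oft{\cC,\cD}{\cF}g$ means that there is a total recursive
$\lambda$ with the following property. If $i$ codes a total
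$\phi\in\cF$ tending to $+\infty$, and $j$ codes an infinite $X\in\cC$,
then $\lambda(i,j)$ is a $\cD$-code of an infinite subset of
$$X\cap\{x:f(x)<\phi(g(x))\}.$$
The subscript $\cF\!\uparrow$ restricts this requirement to monotone
$\phi$.
\point{2} $g\GG{\cC,\cD}{\cF}f$ means that $f\leqct g$ and
$f\Oft{\cC,\cD}{\cF}g$. Likewise with $\cF\!\uparrow$.
\end{definition}

\subsection{The complexities $K,\Kmax,\Kmin$}

An oracle machine can describe an integer in three ways. On input $\p$,
it can output the integer, enumerate a set whose maximum is the
integer, or enumerate a set whose minimum is the integer. In each mode
there is an \emph{optimal} machine: it simulates any other machine with
an additive overhead in program length which depends neither on the
program nor on the oracle. For instance, let $0^e1\p$ run the $e$-th
machine on $\p$.

Fix any three optimal machines. Denote by $U^A(\p)$ the output of the
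first, and by $V^A_\p$, $W^A_\p$ the sets enumerated by the other two.
The complexities of \cite{FG}, in their uniform oracular form, are
\begin{align*}
K^A(x)&=\min\{|\p|:U^A(\p)=x\},\\
\Kmax^A(x)&=\min\{|\p|:\max V^A_\p=x\},\\
\Kmin^A(x)&=\min\{|\p|:\min W^A_\p=x\}.
\end{align*}
Each of them takes values $<k$ at fewer than $2^k$ points, hence tends
to $+\infty$. The relation $K^A(x)\leq k$ is $\Sigma^{0,A}_1$. The
relations
\begin{equation}\label{e:graphs}
\max V^A_\p=x,\qquad\min W^A_\p=x
\end{equation}
are $\Sigma^{0,A}_1\wedge\Pi^{0,A}_1$, since they say that $x$ is
enumerated and that no larger (resp.\ smaller) integer is.

\begin{proposition}[cf.\ \cite{FGposets,FG}]\label{p:basic}
The functions $\Kmax^A,\Kmin^A$ are total and recursive in the jump
$A'$. There is a constant $c\in\N$ such that, for every $A$ and for
$f\in\{\Kmax^A,\Kmin^A\}$,
\begin{gather}
K^A<\log+\,c,\qquad f<K^A+c,\qquad K^{A'}<f+c,\label{e:chain}\\
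K^A\leq3\max(\Kmax^A,\Kmin^A)+c.\label{e:meet}
\end{gather}
\end{proposition}

\begin{proof}
Binary notation gives the first inequality. Enumerating the singleton
$\{U^A(\p)\}$ gives the second. A single machine, independent of $A$,
decides the relations (\ref{e:graphs}) with oracle $A'$. Searching for
$x$, given $\p$, yields the third inequality. Searching for $\p$ by
increasing length, given $x$, computes $f(x)$.

Finally, if $\max V^A_\p=x=\min W^A_\q$, then
$V^A_\p\cap W^A_\q=\{x\}$. So $x$ is computable with oracle $A$ from
$0^{|\p|}1\p\q$, which gives (\ref{e:meet}).
\end{proof}

\section{Comparing $K,\Kmax,\Kmin$ \`a la Barzdins}\label{s:core}

\begin{notation}
In \S\ref{s:core} and \S\ref{s:limits}, an arbitrary oracle $A$ is
fixed and omitted. Complexities, classes and the words ``recursive''
and ``r.e.''\ are all relative to $A$. The exception is the computation
of codes, which will only substitute indices into a fixed formula and
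so is total recursive without oracle. The constant $c$ is that of
Prop.\ref{p:basic}.
\end{notation}

\subsection{Choosing points of low complexity}

\begin{lemma}\label{l:select}
Let $(S_k)_{k\in\N}$ be nonempty subsets of $\N$, and let
$S=\{(k,x):x\in S_k\}$. Assume one of the following:
\begin{enumerate}
\item[i.] $f=K$ and $S$ is $\Sigma^0_1$;
\item[ii.] $f=\Kmax$ and $S$ is $\Pi^0_1$;
\item[iii.] $f=\Kmin$, $S$ is $\Pi^0_1$, and there is a total recursive
$b$ such that every $S_k$ meets $[0,b(k)]$.
\end{enumerate}
Then there are points $x_k\in S_k$ and a constant $d$ such that
$f(x_k)\leq K(k)+d$ for all $k$. In particular, $f(x_k)<k$ for all
large $k$.
\end{lemma}

\begin{proof}
In case i, let $x_k$ be the first element enumerated in $S_k$. In cases
ii and iii, let respectively
\begin{align*}
x_k&=\min S_k=\max\{y:S_k\cap[0,y)=\emptyset\},\\
x_k&=\max(S_k\cap[0,b(k)])=\min\{y:S_k\cap(y,b(k)]=\emptyset\}.
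\end{align*}
The sets in braces are r.e.\ uniformly in $k$, because the complement
of $S$ is r.e. In each case, then, a $U$-program for $k$ describes
$x_k$ in the mode corresponding to $f$, and optimality gives $d$. The
last assertion follows from $K(k)<\log k+c$.
\end{proof}

\subsection{Comparing $K$ with recursive functions}

\begin{lemma}[Barzdins]\label{l:K}
If $g$ is total recursive and tends to $+\infty$, then
$K\Oft{\Sigma^0_1,\Sigma^0_1}{PR}g$.
\end{lemma}

\begin{proof}
Given $\phi$ and $X$, the set $Y=\{x\in X:K(x)<\phi(g(x))\}$ is r.e.,
with a code computable from those of $\phi$ and $X$. Apply case i of
Lemma \ref{l:select} to $S_k=\{x\in X:\phi(g(x))\geq k\}$. For large
$k$ we get $K(x_k)<k\leq\phi(g(x_k))$. So $\phi\circ g$ is unbounded on
$Y$, and $Y$ is infinite.
\end{proof}

\begin{definition}\label{d:G}
$\cG$ (or $\cG^A$, when the oracle is shown) is the class of total
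$\phi\in\Min_{PR}$ such that $\phi\not\leqct K$. Its members are given
by their $\Min_{PR}$ codes.
\end{definition}

\begin{note}\label{n:G}
Every total recursive $\phi$ tending to $+\infty$ is in $\cG$. Indeed,
for any $e$, Lemma \ref{l:K} with $g$ the identity and comparison
function $\max(0,\phi-e)$ gives a point where $\phi>K+e$.
\end{note}

\subsection{The four comparisons among $K,\Kmax,\Kmin$}

\begin{lemma}\label{l:main}\mbox{}
\point{1}
$\Kmax\Oft{\Sigma^0_1\cup\Pi^0_1,\,B}{\Min_{PR}}g$\quad
for $g=K$ and for $g=\Kmin$.
\point{2}
$\Kmin\Oft{\Sigma^0_1\cup\widetilde{\Pi}^0_1,\,B}{\cG\uparrow}g$\quad
for $g=K$ and for $g=\Kmax$.
\end{lemma}

\begin{proof}
Let $f$ be the complexity on the left, and let $\phi$ and $X$ be as in
the relation to be proved. Put
$$r(x)=\max\Bigl(0,\Bigl\lfloor\frac{K(x)-c}{3}\Bigr\rfloor\Bigr),
\qquad h(x)=\min_{z\geq r(x)}\min(z,\phi(z)),$$
$$Y=\{x\in X:f(x)<h(x)\}.$$
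By (\ref{e:chain}) we have $h\leq r\leq\log$. Since $K$ and $\phi$ tend
to $+\infty$, so does $h$.

\step{1. Every $x\in Y$ satisfies $f(x)<\phi(g(x))$.}
It suffices to check that $g(x)\geq r(x)$, for then
$h(x)\leq\phi(g(x))$. This is clear if $g=K$. Otherwise (\ref{e:meet})
gives $\max(f(x),g(x))\geq r(x)$, whereas $f(x)<h(x)\leq r(x)$.

\step{2. A code for $Y$.}
The relation $h(x)\leq k$ is $\Sigma^0_1$, being equivalent to
$$\exists z\ \bigl(K(x)\leq3z+c+2\ \wedge\
(z\leq k\ \vee\ \phi(z)\leq k)\bigr).$$
For $f=\Kmax$, we have $x\in Y$ if and only if
$$\exists\p\ \bigl(|\p|\leq\log x\ \wedge\ x\in X\ \wedge\
\max V_\p=x\ \wedge\ |\p|<h(x)\bigr).$$
For $f=\Kmin$, replace $\max V_\p$ by $\min W_\p$. The matrix is a
conjunction of $\Sigma^0_1$ and $\Pi^0_1$ relations. So $Y\in B$, with
a code computable from those of $\phi$ and $X$.

\step{3. $Y$ is infinite.}
An infinite r.e.\ set has an infinite recursive subset, and such a
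subset is in $\widetilde{\Pi}^0_1$. Shrinking $X$ only shrinks $Y$. So,
for this step, we may suppose $X\in\Pi^0_1$ in Point 1 and
$X\in\widetilde{\Pi}^0_1$ in Point 2.

\medskip
For Point 1, apply case ii of Lemma \ref{l:select} to
$S_k=\{x\in X:h(x)\geq k\}$. For large $k$ we get
$\Kmax(x_k)<k\leq h(x_k)$. So $h$ is unbounded on $Y$.

\medskip
For Point 2, let $\psi$ bound the growth of $X$, and put
$$S_k=\{x\in X:K(x)\geq3k+c\},\qquad b(k)=\psi(2^{3k+c}).$$
Since $X$ has more than $2^{3k+c}$ points in $[0,b(k)]$, one of them is
in $S_k$. Hence case iii of Lemma \ref{l:select} applies. As
$\phi\not\leqct K$, there are infinitely many $k$ with
$K(k)+d<\phi(k)$. For all large such $k$,
$$\Kmin(x_k)<\min(k,\phi(k))\leq h(x_k),$$
where the last inequality holds because $r(x_k)\geq k$ and $\phi$ is
monotone. So $r$ is unbounded on $Y$.
\end{proof}

\section{Necessity of the restrictions for $\Kmin$}\label{s:limits}

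Both counterexamples come from the fact that a $\min$-description of
$x$ yields, in finite time, an upper bound for $x$. Take a shortest
$\p$ with $\min W_\p=x$, and add $2c+1$ to the first element enumerated
in $W_\p$. This shows that, for some constant $a$,
\begin{equation}\label{e:above}
\forall x\ \exists y>x+2c\quad K(y)\leq\Kmin(x)+a.
\end{equation}

\subsection{The condition on $\phi$}

\begin{proposition}\label{p:slow}
If $\phi$ is total and monotone and $\phi\leqct K$, then there is
$e\in\N$ such that $\phi\circ g\leq\Kmin+e$ for $g=K$ and for
$g=\Kmax$.
\end{proposition}

\begin{proof}
Suppose $\phi\leq K+d$. Given $x$, take $y$ as in (\ref{e:above}). By
(\ref{e:chain}) we have $g(x)\leq x+2c<y$. Therefore
$\phi(g(x))\leq\phi(y)\leq K(y)+d\leq\Kmin(x)+a+d$.
\end{proof}

\begin{corollary}\label{c:false}
There is a total monotone $\phi\in\Min_{PR}$, tending to $+\infty$,
such that $\{x:\Kmin(x)<\phi(g(x))\}$ is empty for $g=K$ and for
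$g=\Kmax$.
\end{corollary}

\begin{proof}
Consider Kolmogorov's function $m(z)=\min_{y\geq z}K(y)$
(cf.\ \cite{ZL}). It is total and monotone, tends to $+\infty$, and
satisfies $m\leq K$. It is in $\Min_{PR}$ because the relation
$m(z)\leq k$ is $\Sigma^0_1$. Take the $e$ given by Prop.\ref{p:slow}
for $m$, and let $\phi=\max(0,m-e)$.
\end{proof}

\begin{note}
Cor.\ref{c:false} holds for every oracle and every choice of optimal
machines. It refutes Lemma 8.8 of \cite{FG}, as well as Point 2 and the
second relation of Point 4 of Thm.8.14 there. The gap is in the Claim
inside the proof of that lemma. Counting provides a point $x$ of
complexity greater than $2|\p|$, but the Claim needs
$\phi(K(x))>2|\p|$.
\end{note}

\begin{remark}\label{r:exact}
Prefixing all programs with $0^e$ turns an optimal machine into another
one, and replaces $\Kmin$ by $\Kmin+e$. Now let $\phi\in\Min_{PR}$ be
total, monotone and unbounded. If $\phi\in\cG$, Point 2 of Lemma
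\ref{l:main} applies to $\phi$ for every choice of optimal machines. If
$\phi\notin\cG$, Prop.\ref{p:slow} shows that, for some choice, both
sets $\{x:\Kmin(x)<\phi(g(x))\}$ are empty.
\end{remark}

\subsection{The condition on growth}

The next example uses the familiar busy beaver running times
(cf.\ Vereshchagin \& Shen \cite{VS}, \S4.1).

\begin{proposition}\label{p:growth}
There are an infinite $\Pi^0_1$ set $X$ and a constant $e$ such that
$K(x)\leq\Kmin(x)+e$ for all $x\in X$.
\end{proposition}

\begin{proof}
When $U(\p)$ is defined, let $t(\p)$ be the sum of $|\p|$, $U(\p)$ and
the running time of $U$ on $\p$. The relation $t(\p)=x$ is recursive.
Let $X$ be the set of $x$ for which there is a $\p$ with
$$|\p|\leq x\ \wedge\ t(\p)=x\ \wedge\
\neg\exists\q\ (|\q|\leq|\p|\ \wedge\ t(\q)\text{ is defined and}>x).$$
This set is $\Pi^0_1$. For every large $k$ it contains the largest
value of $t$ on words of length $\leq k$, so it is infinite.

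Let $\p$ witness $x\in X$. Since $t$ is partial recursive,
$K(x)\leq|\p|+d$ for some constant $d$. Since $t\geq U$, every $y>x$
has $K(y)>|\p|$. By (\ref{e:above}), it follows that
$|\p|<\Kmin(x)+a$. Take $e=a+d$.
\end{proof}

This $X$ is disjoint from $\{x:\Kmin(x)<\phi(K(x))\}$ for
$\phi(z)=\max(0,z-e)$. Like every infinite $\Pi^{0,A}_1$ set, it has
$A'$-recursively bounded growth. So, in the definition of
$\widetilde{\Pi}^0_n$, the oracle $\emptyset^{(n-1)}$ of the growth
bound cannot be replaced by $\emptyset^{(n)}$.

\section{The hierarchy theorem}\label{s:hierarchy}

We now display oracles again, and $K$ means $K^\emptyset$. Recall that
$\cG^A$ consists of the total $\phi\in\Min_{PR^A}$ with
$\phi\not\leqct K^A$, and that sets in $\widetilde{\Pi}^0_n$ have
$\emptyset^{(n-1)}$-recursively bounded growth.

\begin{theorem}[The hierarchy theorem, corrected]\label{t:hierarchy}
We have $\log\GG{\Sigma^0_1,\Sigma^0_1}{PR}K$. Moreover, the following
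hold for all $n\geq1$, where $A=\emptyset^{(n-1)}$ and
$A'=\emptyset^{(n)}$.
\point{1}
$K^A\ \GG{\Sigma^0_n\cup\Pi^0_n,\,B_n}{\Min_{PR^A}}\ \Kmax^A\
\GG{\Sigma^0_{n+1},\Sigma^0_{n+1}}{PR^{A'}}\ K^{A'}$.
\point{2}
$K^A\ \GG{\Sigma^0_n\cup\widetilde{\Pi}^0_n,\,B_n}{\cG^A\uparrow}\
\Kmin^A\ \GG{\Sigma^0_{n+1},\Sigma^0_{n+1}}{PR^{A'}}\ K^{A'}$.
\point{3}
There is a constant $c$, independent of $n$, such that $f<g+c$ for each
link $g\gg f$ displayed above.
\point{4}
$\Kmax^A$ and $\Kmin^A$ are $\leqct$ incomparable, and
\begin{align*}
\Kmax^A&\Oft{\Sigma^0_n\cup\Pi^0_n,\,B_n}{\Min_{PR^A}}\Kmin^A,\\
\Kmin^A&\Oft{\Sigma^0_n\cup\widetilde{\Pi}^0_n,\,B_n}{\cG^A\uparrow}
\Kmax^A.
\end{align*}
In particular, these relations hold with $\Min_{PR^A}\!\uparrow$ in
place of $\Min_{PR^A}$, and with $PR^A\!\uparrow$ in place of
$\cG^A\!\uparrow$.
\end{theorem}

\begin{proof}
By Post's theorem, $\Sigma^{0,A}_1=\Sigma^0_n$ and
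$\Sigma^{0,A'}_1=\Sigma^0_{n+1}$.

\step{1. Additive constants.}
Point 3 is (\ref{e:chain}). It gives the $\leqct$ part of every link.

\step{2. Links ending at $K$ or $K^{A'}$.}
Apply Lemma \ref{l:K} with the empty oracle to $g=\log$. Then apply it
with oracle $A'$ to $g=\Kmax^A$ and $g=\Kmin^A$, which tend to
$+\infty$ and are $A'$-recursive by Prop.\ref{p:basic}.

\step{3. The other links and Point 4.}
The four $\mathrm{OftLess}$ relations are Lemma \ref{l:main} with
oracle $A$. The versions with $PR^A\!\uparrow$ follow from Note
\ref{n:G}, since a $PR^A$ code converts recursively to a $\Min_{PR^A}$
code. Taking $\phi(z)=\max(0,z-e)$ for every $e$ in the two relations
of Point 4 gives incomparability.
\end{proof}

\end{document}
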